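# On Short Proofs of Target-Loss Bounds for Transfer Learning with Multiple Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Phung et al. (NeurIPS 2021) bounds the target loss by the source loss, a label shift on the input space, and a Hellinger distance on the latent space. We show that this theorem is false as stated, so it has no proof at full strength. We then prove a corrected bound, which needs no extra assumption, by applying one elementary inequality twice. Under the hypothesis that the original argument uses tacitly, it gives the published bound with both constants halved. It also determines exactly when the published bound holds uniformly over losses, classifiers and source labels. Finally, the trade-off theorem of the same paper is correct, and we give a shorter proof of it at full strength.

## 1 Introduction

A classifier trained on several source domains is often deployed on a different target domain. Unlabeled target data may be available in training, as in *multiple source domain adaptation* (MSDA), or absent, as in *domain generalization* (DG). A common strategy in both settings is to learn a *domain-invariant* (DI) representation, whose distribution is similar across domains.

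Phung et al. [1] support this strategy with an upper bound on the target loss (their Theorem 1), a variant of it (Theorem 3), and a trade-off bound (Theorem 8). Their proof of Theorem 1 moves losses and labeling functions to the latent space and back by integrating over the fibers of the feature map. We address two questions: (1) how much of the theorem is true, and (2) whether this round trip is needed. Our contributions are as follows.

- In Section 2.2, we refute Theorems 1 and 3 of [1] on a four-point space and state a corrected bound. Its proof, in Appendix A, uses no fiber integrals and no induced labeling functions.
- In Section 2.3, we show that the corrected discrepancy term cannot be lowered. This gives a necessary and sufficient condition for the published bounds. The proof is in Appendix B.
- In Section 2.4, we obtain both parts of Theorem 8 of [1], with a larger left-hand side. The proof is in Appendix C.

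We therefore do **not** prove Theorem 1 of [1] as printed. The counterexample adapts a construction of Johansson et al. [3], and our tools are standard. Section 4 gives the attributions.

## 2 Our Main Theory

### 2.1 Notations

All maps are measurable. Let $\mathcal X$ be the data space, $\mathcal Z$ the latent space, and $\mathcal Y=[C]$ the label set, with $C\ge2$. The probability simplex $\mathcal Y_\Delta$ has vertices $e_1,\dots,e_C$. A domain $(\mathbb P,f)$ consists of a distribution on $\mathcal X$ and a labeling function $f:\mathcal X\to\mathcal Y_\Delta$.

We have a target $(\mathbb P^T,f^T)$, sources $(\mathbb P^{S,i},f^{S,i})$ for $i\in[K]$, and a probability vector $\pi$. Put $\mathbb P^\pi=\sum_i\pi_i\mathbb P^{S,i}$. A hypothesis is $\hat f=\hat h\circ g$, with $g:\mathcal X\to\mathcal Z$ and $\hat h:\mathcal Z\to\mathcal Y_\Delta$. We write $\mathbb P_g=g_\#\mathbb P$.

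**Losses.** For $l:\mathcal Y_\Delta\times\mathcal Y\to[0,L]$ with $L>0$, define
$$\mathcal L(\hat f,f,\mathbb P)=\mathbb E_{x\sim\mathbb P}\sum_y l(\hat f(x),y)f(x,y).$$
The target loss, source loss and label shifts are
$$\mathcal L^T=\mathcal L(\hat f,f^T,\mathbb P^T),\qquad \mathcal L^\pi=\sum_i\pi_i\mathcal L(\hat f,f^{S,i},\mathbb P^{S,i}),\qquad \Delta_i=\mathbb E_{\mathbb P^{S,i}}\|f^T(x)-f^{S,i}(x)\|_1 .$$
Adding a constant to $l$ does not change $\mathcal L^T-\mathcal L^\pi$. Signed losses with $|l|\le L$ are therefore covered by replacing $L$ with $2L$.

**Distances.** Let $\mu,\nu$ have densities $p,q$ with respect to a common measure, which we omit from integrals. With the normalization of [1],
$$\|\mu-\nu\|_1=\int|p-q|,\qquad D_{1/2}(\mu,\nu)=2\int(\sqrt p-\sqrt q)^2=4-4\int\sqrt{pq}.$$
The Hellinger distance $d_{1/2}=\sqrt{D_{1/2}}$ is a multiple of an $L^2$ distance, so it satisfies the triangle inequality. We abbreviate
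$$B\big(\nu,(\mu_i)\big)=\sum_{i,j=1}^K\frac{\sqrt{\pi_j}}K\Big[d_{1/2}(\nu,\mu_i)+d_{1/2}(\mu_i,\mu_j)\Big],\qquad B_g=B\big(\mathbb P_g^T,(\mathbb P_g^{S,i})\big).$$

**Joint laws.** Let $\mathbb J(\mathbb P,f)$ be the law of $(g(x),y)$ when $x\sim\mathbb P$ and $y\sim f(x)$. Define
$$\mathbb J^T=\mathbb J(\mathbb P^T,f^T),\qquad \mathbb J^{hy,i}=\mathbb J(\mathbb P^{S,i},f^T),\qquad \mathbb J^{hy}=\sum_i\pi_i\mathbb J^{hy,i}=\mathbb J(\mathbb P^\pi,f^T).$$
The *hybrid* law $\mathbb J^{hy}$ describes source inputs labeled by the target's rule.

Let $\mu\otimes k$ denote the law of $(u,y)$ when $u\sim\mu$ and $y\sim k(u)$. Then $\mathbb J(\mathbb P,f)=\mathbb P_g\otimes h$, where $h(z)=\mathbb E_{\mathbb P}[f(x)\mid g(x)=z]$ is the *induced labeling function*. It depends on $\mathbb P$ as well as on $f$. We fix $\mathcal Y_\Delta$-valued versions $h^T$, $h^{S,i}$ and $h^{hy}$ for the target, the sources and the hybrid domain $(\mathbb P^\pi,f^T)$.

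### 2.2 Upper Bounds for the Target Loss

Theorems 1 and 3 of [1] assert that, for all domains and hypotheses,
$$\mathcal L^T\le\mathcal L^\pi+L\max_i\Delta_i+L\sqrt2\,d_{1/2}(\mathbb P_g^T,\mathbb P_g^\pi),\tag{1}$$
$$\mathcal L^T\le\mathcal L^\pi+L\max_i\Delta_i+L\sqrt2\,B_g.\tag{2}$$

**Proposition 1.** *For every $K$, $\pi$ and $\varepsilon\in[0,1/2)$, there is an instance with $|\mathcal X|=4$ in which $\mathcal L^T=(1-\varepsilon)L$, while the right-hand sides of (1) and (2) equal $\varepsilon L$. For $\varepsilon>0$, every domain has full support.*

The published argument breaks at one step. It bounds $\mathbb E_{\mathbb P_g^{S,i}}\|h^T-h^{S,i}\|_1$ by $\Delta_i$, citing Proposition 9(ii) of [1] (arXiv numbering). That proposition concerns two labeling functions induced under the *same* input distribution. Here $h^T$ is induced under $\mathbb P^T$, and $h^{S,i}$ under $\mathbb P^{S,i}$.

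The remedy is to exchange the labeling functions on the input space, before $g$ is applied. Nothing then has to be carried back from the latent space.

**Theorem 2.** *For all domains and every hypothesis $\hat f=\hat h\circ g$,*
$$\mathcal L^T\le\mathcal L^\pi+\frac L2\sum_i\pi_i\Delta_i+\frac L2\,\|\mathbb J^T-\mathbb J^{hy}\|_1 .\tag{3}$$
*The last term is at most $\frac L{\sqrt2}\,d_{1/2}(\mathbb J^T,\mathbb J^{hy})$.*

As in (1), there are three terms: (i) the *source loss*, (ii) the *label shift* on the input space, and (iii) a *discrepancy* measured after applying $g$. The discrepancy now records the label together with the representation. The following condition lets us drop the label.

**Definition 3.** The feature map $g$ is *label-consistent* if $h^T=h^{hy}$ almost everywhere on the set where the densities of $\mathbb P_g^T$ and $\mathbb P_g^\pi$ are both positive.

This covers two cases of interest.

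- *The tacit hypothesis of [1].* Suppose $h^T$ is also the function induced by $f^T$ under every $\mathbb P^{S,i}$, as the step above requires. Then $\mathbb J^{hy,i}=\mathbb P_g^{S,i}\otimes h^T$, and averaging gives $\mathbb J^{hy}=\mathbb P_g^\pi\otimes h^T$.
- *Feature maps that retain the target's labeling rule.* If $f^T=k\circ g$, we may take $h^T=h^{hy}=k$. This holds in particular when $g$ has a measurable left inverse.

**Corollary 4.**

*i) If $g$ is label-consistent, then*
$$\mathcal L^T\le\mathcal L^\pi+\frac L2\sum_i\pi_i\Delta_i+\frac L{\sqrt2}\,d_{1/2}(\mathbb P_g^T,\mathbb P_g^\pi)\le\mathcal L^\pi+\frac L2\sum_i\pi_i\Delta_i+\frac L{\sqrt2}\,B_g.\tag{4}$$
*In particular, (1) and (2) hold with both constants halved.*

*ii) For every $g$, (4) holds when $\Delta_i$ is replaced by $\mathbb E_{\mathbb P_g^{S,i}}\|h^T(z)-h^{S,i}(z)\|_1$.*

*iii) For every $g$, the last term of (3) is at most $\frac L{\sqrt2}B\big(\mathbb J^T,(\mathbb J^{hy,i})\big)$.*

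Thus (1) and (2) can be repaired by adding a hypothesis, by changing the label shift, or by changing the discrepancy. All three repairs follow from Theorem 2.

### 2.3 Exact Range of Validity of the Published Bounds

Label-consistency is a sufficient condition. The next theorem gives the exact one.

**Theorem 5.** *Fix $g$, $\pi$, $\mathbb P^T$ and $\mathbb P^{S,1},\dots,\mathbb P^{S,K}$. Let $R=\mathcal L^T-\mathcal L^\pi-L\max_i\Delta_i$.*

1. *Fix $f^T$ as well. The maximum of $R$ over all source labeling functions, all losses with values in $[0,L]$, and all $\hat h$ is $\frac L2\|\mathbb J^T-\mathbb J^{hy}\|_1$. Hence (1) holds for all these choices if and only if*
$$\|\mathbb J^T-\mathbb J^{hy}\|_1\le2\sqrt2\,d_{1/2}(\mathbb P_g^T,\mathbb P_g^\pi),$$
*and (2) does if and only if $\|\mathbb J^T-\mathbb J^{hy}\|_1\le2\sqrt2\,B_g$.*

2. *If $f^T$ also varies, the maximum of $R$ is $\frac L2\|\mathbb P^T-\mathbb P^\pi\|_1$, whatever $g$ is.*

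By the first claim, (3) implies the published bounds in every configuration where they hold uniformly in this sense. By the second, any valid replacement for the last term of (1) that depends only on $L$, $\pi$, $g$ and the unlabeled distributions is at least $\frac L2\|\mathbb P^T-\mathbb P^\pi\|_1$. No choice of representation reduces this quantity.

### 2.4 Trade-off of Aligning Representations

The trade-off bound of [1] is unaffected by Proposition 1. It uses the Hellinger losses
$$\mathcal L_H^T=\mathbb E_{\mathbb P^T}D_{1/2}\big(\hat f(x),f^T(x)\big),\qquad \mathcal L_H^\pi=\sum_i\pi_i\,\mathbb E_{\mathbb P^{S,i}}D_{1/2}\big(\hat f(x),f^{S,i}(x)\big).$$
Let $\mathbb J^\pi=\sum_i\pi_i\mathbb J(\mathbb P^{S,i},f^{S,i})$. Let $\mathbb P_{\mathcal Y}^\pi$ and $\mathbb P_{\mathcal Y}^T$ be the label marginals of $\mathbb J^\pi$ and $\mathbb J^T$.

**Theorem 6.** *For all domains and all $g$ and $\hat h$,*
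$$d_{1/2}(\mathbb P_{\mathcal Y}^\pi,\mathbb P_{\mathcal Y}^T)\le d_{1/2}(\mathbb J^\pi,\mathbb J^T)\le\sqrt{\mathcal L_H^\pi}+d_{1/2}(\mathbb P_g^T,\mathbb P_g^\pi)+\sqrt{\mathcal L_H^T}\le\sqrt{\mathcal L_H^\pi}+B_g+\sqrt{\mathcal L_H^T}.$$

Comparing the first expression with the third and fourth gives the two parts of Theorem 8 of [1].

*Remark.* Like [1, 4], we use a triangle inequality through the classifier's predictions. We apply it to joint laws instead of label marginals. The middle distance is then an equality, and each outer distance takes a single push-forward. The two auxiliary lemmas on label marginals in Appendix C of [1] are no longer needed.

## 3 Example

Let $\mathcal X=\{1,2\}^2$ and $\mathcal Z=\mathcal Y=\{1,2\}$. Every domain has the labeling function $f(x)=e_{x_2}$, and $x_1$ is uniform in every domain. Given $x_1$, the event $x_2\ne x_1$ has probability $\varepsilon$ in each source and $1-\varepsilon$ in the target. Take
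$$g(x)=x_1,\qquad \hat h(z)=e_z,\qquad l(u,y)=L(1-u_y).$$
For $\varepsilon=0$, this is a discrete form of Example 1 in [3].

*Proof of Proposition 1.* The loss at $x$ is $L\,\mathbf 1[x_1\ne x_2]$, so $\mathcal L^\pi=\varepsilon L$ and $\mathcal L^T=(1-\varepsilon)L$. The labeling functions coincide, so every $\Delta_i$ is zero. All latent distributions are uniform, so $d_{1/2}(\mathbb P_g^T,\mathbb P_g^\pi)=B_g=0$. In every domain, each point has mass at least $\varepsilon/2$. ∎

Discreteness is inessential. To obtain Lebesgue densities, add independent uniform noise on $[0,1)^2$ to $x$, and round down inside $f$ and $\hat h$.

The faulty step is visible here: $\|h^T(z)-h^{S,i}(z)\|_1=2(1-2\varepsilon)$ for both values of $z$, although $\Delta_i=0$. We also have $\|\mathbb J^T-\mathbb J^{hy}\|_1=2(1-2\varepsilon)$, so (3) holds with equality.

The other coordinate, $g(x)=x_2$, aligns the latent distributions equally well. It gives $\mathbb J^T=\mathbb J^{hy}$, and (3) certifies zero target loss. The corrected bound thus distinguishes the useful DI representation from the harmful one.

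## 4 Related Works

*Upper bounds.* Adding and subtracting the loss of a hybrid domain is the method of Ben-David et al. [2, Theorem 1] for binary classification on the input space. Corollary 4(ii) is a multi-class, multi-source analogue of that result and of [4, Theorem 4.1], applied on the latent space.

Bounds through the joint law of representation and label appear in Nguyen et al. [6], who use the KL divergence and return to an input-space label shift under sufficiency assumptions. They also appear in Pham et al. [7], who use the Jensen–Shannon distance. Theorem 2 combines the hybrid domain with the joint law. The factor $1/2$ comes from the standard device of centering a bounded loss, used for example in [8, Theorem 1].

*Limits of invariance.* Johansson et al. [3] and Zhao et al. [4] showed that perfect alignment and zero source loss are compatible with maximal target loss. The former also explain that a non-invertible feature map can induce different latent labeling functions from a common one. Wu et al. [5] isolate this effect in an exact risk decomposition, and Definition 3 is essentially their environment conditional invariance, applied to the target and hybrid domains. The second claim of Theorem 5 is in the spirit of the impossibility results of [9].

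The mechanism behind Proposition 1 therefore predates [1]. However, we know of no earlier note that it contradicts (1), a version of which is recalled in [10, Appendix A.3].

## 5 Conclusion

The main upper bound of [1] fails in general. Exchanging labels before applying the feature map gives a correct bound with a proof of a few lines, and that bound determines when the published one is valid. The trade-off theorem holds in full and extends to joint laws. The proof of Theorem 7 of [1] also invokes (1), and we make no claim about that theorem.

## Appendix A: Upper Bounds for the Target Loss

**Proof of Theorem 2.** For probability densities $p,q$ and a function $0\le\varphi\le L$,
$$\int\varphi\,(p-q)=\int\Big(\varphi-\frac L2\Big)(p-q)\le\frac L2\,\|p-q\|_1.\tag{5}$$
Put $\varphi(z,y)=l(\hat h(z),y)$. By definition, $\mathcal L(\hat f,f,\mathbb P)=\int\varphi\,d\mathbb J(\mathbb P,f)$. Adding and subtracting $\int\varphi\,d\mathbb J^{hy}$ gives
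$$\mathcal L^T-\mathcal L^\pi=\int\varphi\,d(\mathbb J^T-\mathbb J^{hy})+\sum_i\pi_i\,\mathbb E_{\mathbb P^{S,i}}\sum_y\varphi(g(x),y)\big(f^T(x,y)-f^{S,i}(x,y)\big).\tag{6}$$
Apply (5) to the integral and, for each $i$ and $x$, to the sum over $y$. This proves (3). The Hellinger form follows from the Cauchy–Schwarz inequality:
$$\|p-q\|_1\le\|\sqrt p+\sqrt q\|_2\,\|\sqrt p-\sqrt q\|_2\le2\,\|\sqrt p-\sqrt q\|_2=\sqrt2\,d_{1/2}(p,q).\qquad∎$$

Corollary 4 and Theorem 6 use the facts below. The first two are classical, and the third is the mixture estimate of [1]. We prove all three.

**Lemma 7.** *Let $\mu,\nu,\mu_1,\dots,\mu_K$ be distributions on a common space, with densities $p,q,p_1,\dots,p_K$.*

*i) For $\mathcal Y_\Delta$-valued maps $k,k'$,*
$$D_{1/2}(\mu\otimes k,\nu\otimes k')=D_{1/2}(\mu,\nu)+\int\sqrt{p(u)q(u)}\;D_{1/2}\big(k(u),k'(u)\big).$$

*ii) For any map $t$, we have $d_{1/2}(t_\#\mu,t_\#\nu)\le d_{1/2}(\mu,\nu)$.*

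*iii) $d_{1/2}\big(\nu,\sum_j\pi_j\mu_j\big)\le B\big(\nu,(\mu_i)\big)$.*

*Proof.* i) The left-hand side is $4-4\int\sqrt{pq}\,\sum_y\sqrt{k(u,y)k'(u,y)}$. The inner sum equals $1-\frac14D_{1/2}(k(u),k'(u))$.

ii) Take densities with respect to $\lambda=(\mu+\nu)/2$. The push-forwards have densities $\mathbb E_\lambda[p\mid t=\cdot\,]$ and $\mathbb E_\lambda[q\mid t=\cdot\,]$ with respect to $t_\#\lambda$. Integrate the conditional Cauchy–Schwarz inequality
$$\mathbb E_\lambda[\sqrt{pq}\mid t]\le\sqrt{\mathbb E_\lambda[p\mid t]\,\mathbb E_\lambda[q\mid t]}$$
and use $D_{1/2}=4-4\int\sqrt{pq}$.

iii) Apply (ii) to the laws of $(j,u)$ with densities $\pi_jq(u)$ and $\pi_jp_j(u)$, taking $t(j,u)=u$. This gives
$$d_{1/2}\Big(\nu,\sum_j\pi_j\mu_j\Big)\le\Big[\sum_j\pi_jD_{1/2}(\nu,\mu_j)\Big]^{1/2}\le\sum_j\sqrt{\pi_j}\,d_{1/2}(\nu,\mu_j).$$
Now use $d_{1/2}(\nu,\mu_j)\le d_{1/2}(\nu,\mu_i)+d_{1/2}(\mu_i,\mu_j)$ and average over $i$. ∎

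**Proof of Corollary 4.**

i) Apply Lemma 7(i) to $\mathbb J^T=\mathbb P_g^T\otimes h^T$ and $\mathbb J^{hy}=\mathbb P_g^\pi\otimes h^{hy}$. Label-consistency says that the integral vanishes, so $d_{1/2}(\mathbb J^T,\mathbb J^{hy})=d_{1/2}(\mathbb P_g^T,\mathbb P_g^\pi)$. Theorem 2 gives the first inequality of (4), and Lemma 7(iii) gives the second.

ii) Apply (i) to the domains $(\mathbb P_g^T,h^T)$ and $(\mathbb P_g^{S,i},h^{S,i})$ with the identity feature map, which is label-consistent. The losses are unchanged, since they integrate the same $\varphi$ against the same joint laws.

iii) Combine Theorem 2 with Lemma 7(iii), applied to $\mathbb J^{hy}=\sum_i\pi_i\mathbb J^{hy,i}$. ∎

## Appendix B: Exact Range of Validity

**Proof of Theorem 5.**

*Claim 1.* Theorem 2 gives $R\le\frac L2\|\mathbb J^T-\mathbb J^{hy}\|_1$. To attain this value, set $f^{S,i}=f^T$ for every $i$, so that $\Delta_i=0$. Let $E\subseteq\mathcal Z\times\mathcal Y$ be the set where the density of $\mathbb J^T$ exceeds that of $\mathbb J^{hy}$.

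Choose distinct points $u_A\in\mathcal Y_\Delta$, one for each $A\subseteq[C]$. Define $l(u_A,y)=L\,\mathbf 1[y\in A]$, and $l=0$ elsewhere. Put $\hat h(z)=u_{A(z)}$, where $A(z)=\{y:(z,y)\in E\}$. Then $\varphi=L\mathbf 1_E$, and (6) gives
$$R=L\big(\mathbb J^T(E)-\mathbb J^{hy}(E)\big)=\frac L2\|\mathbb J^T-\mathbb J^{hy}\|_1.$$
The two equivalences follow because the last terms of (1) and (2) do not depend on the choices being varied.

*Claim 2.* By Claim 1, we must maximize $L\big(\mathbb J^T(E)-\mathbb J^{hy}(E)\big)$ over $f^T$ and measurable sets $E$. We have
$$\mathbb J^T(E)-\mathbb J^{hy}(E)=\int\psi\,d(\mathbb P^T-\mathbb P^\pi),\qquad \psi(x)=\sum_yf^T(x,y)\,\mathbf 1_E(g(x),y)\in[0,1].$$
By (5) with $L=1$, this is at most $\frac12\|\mathbb P^T-\mathbb P^\pi\|_1$. For equality, take $E=\mathcal Z\times\{1\}$, with $f^T=e_1$ where the density of $\mathbb P^T$ exceeds that of $\mathbb P^\pi$ and $f^T=e_2$ elsewhere. ∎

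## Appendix C: Trade-off of Aligning Representations

**Proof of Theorem 6.** The first inequality is Lemma 7(ii) for the projection $(z,y)\mapsto y$, and the last is Lemma 7(iii). For the middle one, apply the triangle inequality along
$$\mathbb J^\pi,\qquad \mathbb P_g^\pi\otimes\hat h,\qquad \mathbb P_g^T\otimes\hat h,\qquad \mathbb J^T.$$
By Lemma 7(i), the middle step has length exactly $d_{1/2}(\mathbb P_g^\pi,\mathbb P_g^T)$.

For the first step, let $\mu$ be the law of $(i,x)$ with $i\sim\pi$ and $x\sim\mathbb P^{S,i}$. Put $k(i,x)=f^{S,i}(x)$ and $k'(i,x)=\hat f(x)$. The map $(i,x,y)\mapsto(g(x),y)$ sends $\mu\otimes k$ to $\mathbb J^\pi$ and $\mu\otimes k'$ to $\mathbb P_g^\pi\otimes\hat h$. Parts (ii) and (i) of Lemma 7 therefore give
$$D_{1/2}(\mathbb J^\pi,\mathbb P_g^\pi\otimes\hat h)\le D_{1/2}(\mu\otimes k,\mu\otimes k')=\mathcal L_H^\pi.$$
The same argument for the single domain $(\mathbb P^T,f^T)$ gives $D_{1/2}(\mathbb P_g^T\otimes\hat h,\mathbb J^T)\le\mathcal L_H^T$. Taking square roots and adding the three lengths completes the proof. ∎
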